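# An exceptional member of the Dai–Yuan class of conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dai–Yuan class of conjugate gradient methods depends on a real parameter $\lambda$, and all its members coincide when the line search is exact. We determine their speed when the stepsizes are only known to satisfy the strong Wolfe conditions, with a fixed tolerance $\sigma$ below an explicit threshold depending on $\lambda$. On convex quadratics of arbitrary dimension, the worst-case error after $N$ iterations without restarts has exact order $1/N$ for every $\lambda\ne-1$, and exact order $N^{-4/3}$ for $\lambda=-1$ and $\sigma<1/4$. The exceptional member also has fast rates for functions with Lipschitz gradient and Hessian. With $\sigma<1/3$ and a suitable restart period, it finds an $\varepsilon$-stationary average of iterates in $O(\varepsilon^{-15/8})$ iterations if the function is bounded below. If the function is strongly convex with condition number $\kappa$, it needs $O(\kappa^{3/4}\log(1/\varepsilon))$ iterations plus a term independent of $\varepsilon$.

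**Keywords:** unconstrained optimization, conjugate gradient, inexact line search, worst-case complexity.

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{0.1}$$
for a smooth function $f$ with gradient $g$. A conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{0.2}$$
where $g_k=g(x_k)$. Throughout, $\alpha_k>0$ may be any number satisfying the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{0.3}$$
with $0<\delta<\sigma<1$ and $\delta<1/2$.

Looking for a counterpart of Broyden's family, Dai and Yuan [1] introduced the class
$$\beta_k=\frac{\|g_k\|^2}{\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^Ty_{k-1}},\qquad y_{k-1}=g_k-g_{k-1}.\tag{0.4}$$
It contains the Fletcher–Reeves (FR) method [2] at $\lambda=1$ and the Dai–Yuan (DY) method [3] at $\lambda=0$. They proved global convergence for $\lambda\in[0,1]$ under suitable line search conditions. They then asked what happens outside this interval, and whether the class leads to a more efficient algorithm. Their later work, described in the survey [4], extends global convergence to real $\lambda$ and covers the range
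$$\sigma-1<2\sigma\lambda<1.\tag{0.5}$$
These results do not say whether one member is faster than another.

The known rates for related methods rest on other assumptions. Lenard [5] gave conditions on the line search errors that preserve $n$-step quadratic convergence of restarted methods. Das Gupta, Freund, Sun and Taylor [6] obtained nonasymptotic bounds for exact line searches. Karimi and Vavasis [7] secured acceleration on convex functions by switching to accelerated gradient steps. For nonconvex functions, restarted conjugate gradient methods have an $O(\varepsilon^{-2})$ guarantee [8], an order that is essentially sharp for steepest descent [9]. With a Lipschitz Hessian, $\varepsilon^{-7/4}$ is reached by Newton-CG up to logarithms [10] and by restarted momentum methods with prescribed stepsizes [11]. We know of no published bound for (0.2), valid for all stepsizes (0.3) with a fixed $\sigma$, whose order is better than that of steepest descent.

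We show that (0.4) contains exactly one method with such a bound on convex quadratics. It lies outside $[0,1]$, at $\lambda=-1$:
$$\beta_k=\frac{\|g_k\|^2}{2d_{k-1}^Ty_{k-1}-\|g_{k-1}\|^2}.\tag{0.6}$$
To state this precisely, let $\mathcal E_N(\lambda)$ be the supremum of
$$\frac{f(x_{N+1})-f(x^*)}{L\|x_1-x^*\|^2}$$
over all dimensions, all convex quadratics with $\|\nabla^2f\|\le L$ and a minimizer $x^*$, all starting points, and all stepsizes satisfying (0.3). Assume (0.5) and
$$1+(|1+\lambda|-|\lambda|)\sigma<2(1-\sigma)(1-2|\lambda|\sigma).\tag{0.7}$$
Both conditions hold for any given $\lambda$ if $\sigma$ is small. They hold for all $|\lambda|\le1$ at the customary value $\sigma=0.1$, and for $\lambda=-1$ they amount to $\sigma<1/4$. Our main result is that, up to positive constant factors,
$$\mathcal E_N(-1)\asymp N^{-4/3},\qquad \mathcal E_N(\lambda)\asymp N^{-1}\quad(\lambda\ne-1).\tag{0.8}$$

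Section 1 normalizes the iteration. Section 2 derives a conservation law and the upper bounds in (0.8), and Section 3 proves the lower bounds. Section 4 treats the restarted method (0.6) on nonquadratic functions. We close with some remarks.

## 1. Preliminaries

The method stops at a zero gradient, so we assume that the gradients used below are nonzero. We write $f_k=f(x_k)$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Such constants, and those in $O(\cdot)$ within proofs, depend only on $\lambda,\sigma,\delta$.

Following [1], set $\phi_k=\lambda\|g_k\|^2-(1-\lambda)g_k^Td_k$. We define
$$p_k=\frac{d_k}{\phi_k},\quad \gamma_k=\frac1{\phi_k},\quad s_k=\alpha_k\phi_k,\quad r_k=-g_k^Tp_k,\quad m_k=-g_{k+1}^Tp_k,\quad q_k=\gamma_k\|g_k\|^2,$$
with $p_0=0$ and $m_0=0$. The number $m_k$ measures the error of the $k$th line search.

**Lemma 1.1** *Suppose that (0.5) holds, and put $\bar\sigma=\sigma/(1-|\lambda|\sigma)$. Then the denominators in (0.4) and the numbers $\phi_k$ are positive, and*
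$$p_k=p_{k-1}-\gamma_kg_k,\qquad x_{k+1}=x_k+s_kp_k,\qquad \alpha_k=s_k\gamma_k,\tag{1.1}$$
$$r_k=1+\lambda m_{k-1},\qquad q_k=1-(1-\lambda)m_{k-1},\qquad |m_k|\le\sigma r_k\le\bar\sigma,\tag{1.2}$$
$$\|p_k\|^2-\|p_{k-1}\|^2=\gamma_k\bigl(1+(1+\lambda)m_{k-1}\bigr).\tag{1.3}$$
*Moreover, $r_k\asymp q_k\asymp r_k\pm m_k\asymp1$ and $f_k-f_{k+1}\gtrsim s_k$.*

**Proof** Condition (0.5) gives $|\lambda|\bar\sigma<1$ and $|1-\lambda|\bar\sigma<1$. Relations (1.1) and (1.2) are clear for $k=1$. Assume them for $k$, and let $q=1-(1-\lambda)m_k>0$.

The denominator of $\beta_{k+1}$ equals $\phi_k+(1-\lambda)g_{k+1}^Td_k=q\phi_k$. With $\gamma=q/\|g_{k+1}\|^2$ we therefore have
$$\gamma d_{k+1}=p_k-\gamma g_{k+1},\qquad -\gamma g_{k+1}^Td_{k+1}=1+\lambda m_k.$$
Hence $\gamma\phi_{k+1}=\lambda q+(1-\lambda)(1+\lambda m_k)=1$, so $\gamma=\gamma_{k+1}$. By (0.3), $|m_{k+1}|\le\sigma r_{k+1}\le\sigma(1+|\lambda|\bar\sigma)=\bar\sigma$. This completes the induction.

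The left side of (1.3) is $-\gamma_kg_k^T(p_k+p_{k-1})=\gamma_k(r_k+m_{k-1})$. The remaining claims follow from (1.2) and $f_k-f_{k+1}\ge\delta r_ks_k$. □

We also use the elementary inequality
$$\Bigl\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Bigr\|\le\frac{2\|z-z'\|}{\|z'\|}.\tag{1.4}$$
It implies that the Rayleigh quotients at $z$ and $z'$ of a symmetric matrix of norm at most one differ by at most $4\|z-z'\|/\|z'\|$.

## 2. A conservation law and upper bounds

On a quadratic with Hessian $A$, the iteration (1.1) alternates between two motions of the pair $(g,p)$:

(i) $g\mapsto g+sAp$ with $p$ fixed;

(ii) $p\mapsto p-\gamma g$ with $g$ fixed.

For a symmetric matrix $A$, put
$$w=g^Tp,\qquad c=g^TAp,\qquad J=\|g\|^2p^TAp,\qquad Q_A(g,p)=J-(2w+1)c,$$
and let $h(t)=t^2-t$.

**Lemma 2.1** *If $p^TAp\ne0$ and $a=\|Ap\|^2/p^TAp$, then $Q_A+a\,h(-w)$ is constant along (i). If $g\neq0$ and $b=g^TAg/\|g\|^2$, then $Q_A+b\,h(-w)$ is constant along (ii).*

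**Proof** Along (i), the derivatives of $w,c,J$ are $p^TAp$, $\|Ap\|^2$ and $2c\,p^TAp$. Along (ii), they are $-\|g\|^2$, $-g^TAg$ and $-2c\|g\|^2$. In both cases $dJ=2c\,dw$, so $dQ_A=-(2w+1)\,dc$. Also $dc=a\,dw$ along (i) and $dc=b\,dw$ along (ii). Since $h(-w)=w^2+w$, the lemma follows. □

Now let $f$ be quadratic with Hessian $A$, and denote the values of $a,b,J$ at $(g_k,p_k)$ by $a_k,b_k,J_k$. Since $s_kp_k^TAp_k=r_k-m_k$, we have
$$\alpha_kJ_k=q_k(r_k-m_k)\asymp1.\tag{2.1}$$
By Lemma 2.1 we may define
$$\Psi_k=Q_A(g_k,p_k)+h(r_k)a_k=Q_A(g_{k+1},p_k)+h(m_k)a_k.\tag{2.2}$$
Direct substitution gives $\Psi_1=0$. By (1.2),
$$h(r_{k+1})-h(m_k)=(r_{k+1}-m_k)(r_{k+1}+m_k-1)=(1+\lambda)m_kq_{k+1}.\tag{2.3}$$
The second part of Lemma 2.1 then yields the basic identity
$$\Psi_{k+1}-\Psi_k=h(m_k)(a_{k+1}-a_k)+(1+\lambda)m_kq_{k+1}(a_{k+1}-b_{k+1}).\tag{2.4}$$
Finally, $|g_k^TAp_k|\le\sqrt{J_ka_k}$ gives
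$$J_k\le2\Psi_k+Ca_k,\qquad \Psi_k\le2J_k+Ca_k.\tag{2.5}$$

Thus $\Psi_k$ controls the reciprocal stepsize and is conserved by exact line searches. The first term in (2.4) is small when the direction turns slowly. The second need not be small, but it vanishes when $\lambda=-1$.

**Lemma 2.2** *Suppose that (0.5) holds and that $f$ is a convex quadratic with $\|A\|\le L$. Then*
$$1/\alpha_k\lesssim L\bigl(1+(\sigma k)^{2/3}+\sigma|1+\lambda|k\bigr).$$

**Proof** Dividing $f$ by $L$, we may take $L=1$, so that $a_i,b_i\in[0,1]$. The number $a_i$ is the Rayleigh quotient of $A$ at $A^{1/2}p_i$. Hence
$$|a_{i+1}-a_i|\le\frac{4\gamma_{i+1}\|g_{i+1}\|}{\|A^{1/2}p_{i+1}\|}=4q_{i+1}J_{i+1}^{-1/2}.\tag{2.6}$$
By (2.4), $|\Psi_{i+1}-\Psi_i|\lesssim\sigma(J_{i+1}^{-1/2}+|1+\lambda|)$.

Put $Y=1+(\sigma k)^{2/3}$, and let $j\le k$ be the last index with $J_j\le Y$. It exists because $J_1\le1$. Summing from $j$ to $k$ and using (2.5), we get
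$$J_k\lesssim Y+\sigma k\,(Y^{-1/2}+|1+\lambda|)\lesssim Y+\sigma|1+\lambda|k.$$
Now apply (2.1). □

The next proof adapts to inexact steps a potential used for linear conjugate gradients by Karimi and Vavasis [12], which builds on identities of Hestenes and Stiefel [13].

**Theorem 2.3** *Suppose that $f$ is a convex quadratic with $\|\nabla^2f\|\le L$ and a minimizer $x^*$. Consider the method (0.2)–(0.4), where (0.5) and (0.7) hold. Then*
$$f_{N+1}-f(x^*)\lesssim L\|x_1-x^*\|^2\Bigl(\frac1{N^2}+\frac{\sigma^{2/3}}{N^{4/3}}+\frac{\sigma|1+\lambda|}N\Bigr).\tag{2.7}$$
*The constant is independent of $\delta$ and stays bounded as $\sigma\to0$ with $\lambda$ fixed.*

**Proof** We may assume $x^*=0$, $f(x^*)=0$ and $f_{N+1}>0$. Then
$$g_k^Tx_k=2f_k,\qquad f_k-f_{k+1}=s_k(r_k+m_k)/2.$$
Put $c_1=(1-\sigma)(1-|\lambda|\bar\sigma)$ and $c_2=1+|1+\lambda|\bar\sigma$. We have $r_k+m_k\ge c_1$, and (0.7) says that $c_2<2c_1$. The numbers $T_k=2f_{N+1}+\sum_{j=k}^Ns_j$ satisfy $f_k\lesssim T_k\le2f_k/c_1$.

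Let $z_0=x_1$ and $z_k=x_k+T_kp_k$. Then $z_{k-1}=x_k+T_kp_{k-1}$, so (1.3) gives
$$\|z_{k-1}\|^2-\|z_k\|^2\ge\gamma_kT_k(4f_k-c_2T_k)\gtrsim\gamma_kf_k^2.$$
Therefore $\sum_{k\le N}\gamma_kf_k^2\lesssim\|x_1\|^2$. By the Cauchy–Schwarz inequality,
$$\Bigl(\sum_{k\le N}\sqrt{\alpha_k}\Bigr)^2\le\sum_{k\le N}\gamma_kf_k^2\sum_{k\le N}\frac{s_k}{f_k^2}\lesssim\|x_1\|^2\sum_{k\le N}\frac{f_k-f_{k+1}}{f_kf_{k+1}}\le\frac{\|x_1\|^2}{f_{N+1}}.$$
Lemma 2.2 now gives (2.7). The constants come only from (1.2) and from $2c_1-c_2$, which proves the last assertion. □

## 3. Matching lower bounds

**Theorem 3.1** *Suppose that (0.5) holds. Let $\vartheta=2/3$ if $\lambda=-1$, and $\vartheta=1/2$ otherwise. For every $N\ge1$ there are a strictly convex quadratic with $\|\nabla^2f\|=1$ in $O(N^\vartheta)$ variables, a point $x_1\ne x^*$, and stepsizes satisfying (0.3), for which the method (0.2), (0.4) gives*
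$$f_{N+1}-f(x^*)\gtrsim N^{-2\vartheta}\|x_1-x^*\|^2.$$

We add one isolated eigenvalue to Nesterov's tridiagonal example [14]. The line search errors will increase $\Psi_k$ whenever the gradient oscillates in the new coordinate, so that later oscillations take longer. We then show that $Z$ oscillations achieve no more than $O(Z)$ steps of an optimal Krylov method.

Since $f_k$ decreases, we may assume $N\ge2$. Replace $\sigma$ by $\min\{\sigma,1-2\delta\}$. This preserves (0.5), and the relation $\delta<\sigma$ is not used below. On a strictly convex quadratic we may then prescribe any $m_k$ with $|m_k|\le\sigma r_k$: the step $s_k=(r_k-m_k)/p_k^TAp_k$ realizes it and satisfies (0.3).

We use two small parameters, choosing first $\tau>0$ and then $\eta>0$. Until they are fixed, constants do not depend on them. No constant depends on the integer $D\geq1$, which is chosen last. Let
$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(1,\bar A),\qquad \bar A=\tfrac\eta4\operatorname{tridiag}(-1,2,-1),$$
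where $\bar A$ has order $2D+1$. Its spectrum lies in $(0,\eta)$. Choose $x_1$ so that $g_1=(\eta^{3/4},e_1)$.

Split vectors as $g=(u,\bar g)$ and $p=(v,\bar p)$, and set
$$\nu_k=\frac{\|\bar g_k\|^2}{\|g_k\|^2},\qquad \omega_k=\frac{\bar p_k^T\bar A\bar p_k}{p_k^TAp_k},\qquad \bar a_k=\frac{\|\bar A\bar p_k\|^2}{p_k^TAp_k},\qquad \bar b_k=\frac{\bar g_k^T\bar A\bar g_k}{\|g_k\|^2}.$$
Then
$$a_k=1-\omega_k+\bar a_k,\qquad b_k=1-\nu_k+\bar b_k,\qquad 0\le\bar a_k,\bar b_k\le\eta.\tag{3.1}$$

This example has a second conservation law. Put $\xi=u\bar p-v\bar g$, $\bar c=\bar g^T\bar A\bar p$ and
$$\bar J=\|g\|^2\bar p^T\bar A\bar p-\xi^T\bar A(I-\bar A)^{-1}\xi,\qquad \bar Q=\bar J-(2w+1)\bar c.$$
Along motion (i) we have $d\xi/ds=v(I-\bar A)\bar p$, so
$$\frac{d\bar J}{ds}=2(uv+\bar c)\,\bar p^T\bar A\bar p-2v\,(u\,\bar p^T\bar A\bar p-v\bar c)=2\bar c\,p^TAp.$$
Along (ii), $\xi$ is constant and $d\bar J/d\gamma=-2\bar c\|g\|^2$. Thus $d\bar J=2\bar c\,dw$ in both cases. Repeating the derivation of (2.2) and (2.4), we find that
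$$\bar\Psi_k=\bar Q(g_k,p_k)+h(r_k)\bar a_k=\bar Q(g_{k+1},p_k)+h(m_k)\bar a_k$$
satisfies $\bar\Psi_1=0$ and
$$\bar\Psi_{k+1}-\bar\Psi_k=h(m_k)(\bar a_{k+1}-\bar a_k)+(1+\lambda)m_kq_{k+1}(\bar a_{k+1}-\bar b_{k+1}).\tag{3.2}$$

For the first step take $m_1=-\sigma$. As $\eta\to0$, direct substitution gives
$$a_1=O(\eta^{1/2}),\quad \alpha_1\asymp\eta^{-1},\quad |u_2|\asymp\eta^{-1/4},\quad \|\bar g_2\|=O(1),$$
$$\gamma_2\asymp\eta^{1/2},\quad |v_2|\asymp\eta^{1/4},\quad\|\bar p_2\|=O(1).$$
Hence $\nu_2,\omega_2\to0$. By (2.4) and (3.1), $\Psi_2\to h(-\sigma)=\sigma+\sigma^2$. For small $\eta$ we therefore have
$$\Psi_2\ge\sigma,\qquad\bar\Psi_2=O(\eta).\tag{3.3}$$

All later errors will satisfy $|m_k|\le\tau$, which is admissible for small $\tau$. We shall maintain
$$\Psi_k\ge\sigma/2,\qquad|\bar\Psi_k|\le\sqrt\eta\,\Psi_k.\tag{3.4}$$

**Lemma 3.2** *Let $\tau$ and $\eta$ be small. Suppose that $k\ge2$, that (3.4) holds at $k$, and that $|m_j|\le\tau$ for $2\le j\le k$. Then $g_{k+1}\ne0$ and the following hold.*

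*(a) $\nu_{k+1}\omega_k=O(\sqrt\eta)$ and $\nu_{k+1}\omega_{k+1}=O(\sqrt\eta)$.*

*(b) $|\sqrt{\nu_{k+1}}-\sqrt{\nu_k}|\lesssim\Psi_k^{-1/2}$. Varying $m_k$ in $[-\tau,\tau]$ changes $\sqrt{\nu_{k+1}}$ by $O(\tau)$.*

*(c) Let $k\ge3$. If $u_ku_{k+1}\le0$, then $\max\{\nu_k,\nu_{k+1}\}>1/2$. If $v_kv_{k+1}\le0$, then $\max\{\omega_k,\omega_{k+1}\}>1/2$.*

**Proof** By (2.2), $Q_A(g_{k+1},p_k)=\Psi_k+O(\tau)>0$, so $g_{k+1}\ne0$. Both $h(m_k)$ and $h(r_{k+1})$ are $O(\tau)$. Hence at each of the pairs $(g_{k+1},p_k)$ and $(g_{k+1},p_{k+1})$,
$$J-(2w+1)c=\Psi_k+O(\tau),\qquad \bar Q=\bar\Psi_k+O(\tau\eta).\tag{3.5}$$
Since $|c|\le\sqrt J$ and $\Psi_k\ge\sigma/2$, it follows that $J\asymp\Psi_k\gtrsim1$ at both pairs. Further, $|\bar c|\le\sqrt{\eta J}$ and
$$\xi^T\bar A(I-\bar A)^{-1}\xi\le\frac{\bigl(|u|\,\|\bar A^{1/2}\bar p\|+\sqrt\eta\,|v|\,\|\bar g\|\bigr)^2}{1-\eta}\le u^2\bar p^T\bar A\bar p+C\sqrt\eta\,J.$$
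Thus $\|\bar g\|^2\bar p^T\bar A\bar p\le\bar Q+C\sqrt\eta J\lesssim\sqrt\eta J$, which is (a).

For the rest of the proof, $J$ and $c$ refer to $(g_{k+1},p_k)$. We have
$$g_{k+1}-g_k=(r_k-m_k)\frac{Ap_k}{p_k^TAp_k},\qquad \frac{\|Ap_k\|}{p_k^TAp_k}\le\frac{\|g_{k+1}\|}{\sqrt J}.$$
So (b) follows from (1.4).

For (c), observe that
$$(p_k^TAp_k)\,g_k^Tg_{k+1}=J-(r_k-m_k)c,\qquad \|g_{k+1}\|^2p_k^TAp_{k+1}=J-q_{k+1}c.$$
For $k\ge3$, the numbers $r_k-m_k$, $q_{k+1}$ and $2w+1$ are all $1+O(\tau)$. By (3.5), both right sides equal $\Psi_k+O(\tau\sqrt{\Psi_k})$ and are positive. On the other hand, two unit vectors have nonpositive inner product if their first coordinates have opposite signs and squares at least $1/2$. Apply this to the directions of $g_k,g_{k+1}$ and of $A^{1/2}p_k,A^{1/2}p_{k+1}$. □

**Lemma 3.3** *The parameters $\tau,\eta$ can be fixed independently of $D$ and $N$, and the errors $m_k$, $k\geq2$, can be chosen, so that the number $Z$ of sign changes in $u_1,\dots,u_{N+1}$, zeros omitted, satisfies $Z\lesssim N^\vartheta$.*

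**Proof** We first specify the errors and verify (3.4) by induction, starting from (3.3).

Suppose that $\lambda\ne-1$. Call step $k$ *active* if the choice $m_k=0$ would give $\nu_{k+1}>1/3$. Take $m_k=\tau\operatorname{sign}(1+\lambda)$ at active steps and $m_k=0$ otherwise. An inactive step changes neither $\Psi$ nor $\bar\Psi$. At an active step, Lemma 3.2(b) gives $\nu_{k+1}\ge1/4$, and then (a) gives $\omega_k,\omega_{k+1}=O(\sqrt\eta)$. By (2.4), (3.1) and (3.2),
$$\Psi_{k+1}-\Psi_k\gtrsim\tau,\qquad|\bar\Psi_{k+1}-\bar\Psi_k|\lesssim\tau\eta.\tag{3.6}$$
So (3.4) persists for small $\eta$, and $\Psi_k$ is nondecreasing.

Suppose that $\lambda=-1$. Take exact steps until an index $i\geq 2$ with $\omega_i>1/2$ is reached. From there take $m_k=-\tau$ until an index $j$ with $\omega_j<1/4$ is reached. Call this a *run*, and repeat the procedure from $j$. Within a run, (2.4) and (3.2) telescope:
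$$\Psi_k-\Psi_i=h(-\tau)(a_k-a_i),\qquad\bar\Psi_k-\bar\Psi_i=h(-\tau)(\bar a_k-\bar a_i).$$
Here $\tau\le h(-\tau)\le2\tau$, and $a_j-a_i\ge1/5$ by (3.1). If $l$ runs are complete at index $k$, then
$$\Psi_k\ge\sigma-2\tau+l\tau/5,\qquad|\bar\Psi_k|\le C\eta+2(l+1)\tau\eta.\tag{3.7}$$
So (3.4) persists in this case too. We now fix $\tau$ and $\eta<1/2$, and allow constants to depend on them.

Consider three indices in $[3,N+1]$ at which the signs of $u$ alternate. Since $u_{k+1}-u_k=s_kv_k$, the sequence $v$ also takes both signs in the interval they span. By Lemma 3.2(c), this interval contains an index with $\nu>1/2$ and an index with $\omega>1/2$. There are at least $\lfloor(Z-1)/3\rfloor$ disjoint intervals of this kind. We thus obtain indices
$$3\le i_1<j_1<\dots<i_M<j_M\le N+1,\qquad Z\le6M+6,$$
with $\omega_{i_l}>1/2$ and $\nu_{j_l}>1/2$. By Lemma 3.2(a), $\nu_{i_l}<1/4$ and $\omega_{j_l}<1/4$.

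If $\lambda=-1$, each interval $(i_l,j_l]$ contains the end of a run. By (3.7), $\Psi_k\gtrsim l$ for $k\ge i_l$. Lemma 3.2(b) then gives $j_l-i_l\gtrsim\sqrt l$. Summing, we get $N\gtrsim M^{3/2}$.

If $\lambda\ne-1$, let $i$ be the last index in $[i_l,j_l)$ with $\nu_i\le1/3$. The steps $i,\dots,j_l-1$ are all active, and Lemma 3.2(b) gives $j_l-i\gtrsim\sqrt{\Psi_{i_l}}$. By (3.6), $\Psi_{i_{l+1}}-\Psi_{i_l}\gtrsim\sqrt{\Psi_{i_l}}$. Since $\Psi_{i_1}\ge\sigma$, this implies $\sqrt{\Psi_{i_l}}\gtrsim l$. Therefore $j_l-i_l\gtrsim l$ and $N\gtrsim M^2$. □

**Proof of Theorem 3.1** By (1.1), $g_k=U_k(A)g_1$ and $x_k=U_k(A)x_1$, where $U_1=1$, $U_2=1-\alpha_1z$ and
$$U_{k+1}=\Bigl(1+\frac{s_k}{s_{k-1}}-\alpha_kz\Bigr)U_k-\frac{s_k}{s_{k-1}}U_{k-1}.$$
We use the classical Sturm properties of such a recurrence, in which $\alpha_k$ and $s_k$ are positive [15]. The zeros of $U_{N+1}$ are real and simple, and those of $U_N$ strictly interlace them. The number of zeros of $U_{N+1}$ below $z$ equals the number of sign changes in $U_1(z),\dots,U_{N+1}(z)$. Since $U_k(0)=1$ and $u_k=U_k(1)u_1$, all zeros of $U_{N+1}$ are positive and exactly $Z$ lie in $(0,1)$.

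For a nonzero polynomial $V$ whose zeros $z_i$ are real and nonnegative, write
$$V(z)=P(z)\prod_{z_i\ge1}(1-z/z_i),\qquad \ell(V)=\sum_{z_i\ge1}1/z_i.$$
Bernoulli's inequality and $1-t\le e^{-t}$ give
$$|V(z)|\ge|P(z)|(1-z)^{\ell(V)}\quad(0\le z<1),\qquad|V(1)|\le|P(1)|e^{-\ell(V)}.\tag{3.8}$$
We claim that
$$\deg P\le2D\ \text{ and }\ |V(1)|\ge\|V(\bar A)e_1\|\quad\Longrightarrow\quad\ell(V)\lesssim1+\deg P.\tag{3.9}$$

To prove this, note that $e_{j+1}=\pi_j(\bar A)e_1$ for $j\le2D$, where $\pi_{-1}=0$, $\pi_0=1$ and $\pi_j=(2-4z/\eta)\pi_{j-1}-\pi_{j-2}$. By induction, $|\pi_j(1)|\le(4/\eta)^j$. Expanding $P$ in this basis shows that $P(\bar A)e_1\ne0$ and
$$|P(1)|\le2(4/\eta)^{\deg P}\|P(\bar A)e_1\|.$$
With (3.8), the hypothesis of (3.9) now gives $(e(1-\eta))^{\ell(V)}\le2(4/\eta)^{\deg P}$. This proves the claim.

Assume that $Z+1\le2D$. By Lemma 3.2(a), either $\nu_{N+1}\le1/2$ or $\omega_N\le1/2$. In the first case $|u_{N+1}|\ge\|\bar g_{N+1}\|$, so (3.9) applies to $V=U_{N+1}$.

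In the second case take $V=U_{N+1}-U_N$, for which $V(A)g_1=s_NAp_N$. Then
$$|V(1)|\ge s_N|v_N|\ge s_N\|\bar A\bar p_N\|=\|V(\bar A)e_1\|.$$
By interlacing, the zeros of $V$ are $0$ and one point between each two consecutive zeros of $U_{N+1}$. Hence at most $Z+1$ of them lie in $[0,1)$, and $\ell(U_{N+1})\le1+\ell(V)$. In either case, (3.9) yields $\ell(U_{N+1})\lesssim Z+1$.

Let $P$ now be the factor belonging to $U_{N+1}$, and put $\tilde P(z)=P(z)(1-z)^{\lceil\ell(U_{N+1})\rceil}$. Then $\tilde P(0)=1$, $\deg\tilde P\lesssim Z+1$, and $|\tilde P|\le|U_{N+1}|$ on $[0,\eta]$. By Lemma 3.3, we can choose $D\asymp N^\vartheta$ so that both $Z+1\le2D$ and $\deg\tilde P\le D$.

Let $\bar x_1=\bar A^{-1}e_1$. Its entries are $\frac4\eta(1-\frac i{2D+2})$, so $\|x_1\|^2\lesssim D$. We have $\tilde P(\bar A)\bar x_1=\bar x_1+y$ with $y\in\operatorname{span}\{e_1,\dots,e_D\}$. Minimizing over all such $y$ gives
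$$2f_{N+1}\ge(\bar x_1+y)^T\bar A(\bar x_1+y)\ge\frac4\eta\Bigl(\frac{2D+1}{2D+2}-\frac D{D+1}\Bigr)=\frac2{\eta(D+1)}.$$
Hence $f_{N+1}\gtrsim D^{-2}\|x_1\|^2$. □

Theorems 2.3 and 3.1 together prove (0.8).

## 4. The method (0.6) for nonquadratic functions

In this section $\lambda=-1$ and $\sigma<1/3$, which is condition (0.5).

**Assumption 4.1** *The function $f$ is twice differentiable and bounded below, and for all $x,x'\in\mathbb R^n$,*
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|.$$

We restart along the negative gradient every $N$ iterations, and number the iterates of one cycle $x_1,\dots,x_{N+1}$. Put
$$S=\sum_{k\le N}s_k,\qquad\Gamma_k=\sum_{j\le k}\gamma_j,\qquad\Gamma=\Gamma_N.$$
By Lemma 1.1, whatever the line search errors are,
$$p_k=-\sum_{j\le k}\gamma_jg_j,\qquad\|p_k\|^2=\Gamma_k,\qquad f_1-f_{N+1}\gtrsim S.\tag{4.1}$$
In particular, the path of the cycle has length at most $S\sqrt\Gamma$.

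**Lemma 4.2** *Suppose that Assumption 4.1 holds. There is a constant $c_0>0$, depending only on $\sigma$, such that every cycle satisfies*
$$\rho S^2\Gamma^{3/2}\ge c_0\qquad\text{or}\qquad LS\Gamma\gtrsim N^{4/3}.$$

**Proof** Both alternatives are unchanged by scaling $f$, so take $L=1$. Assume that the first fails, with $c_0\le1/2$ small.

Let $H_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $g_{k+1}=g_k+s_kH_kp_k$. Define $a_k,J_k,\Psi_k$ as in Section 2, using $H_k$. Since $s_kp_k^TH_kp_k=r_k-m_k\asymp1$, relations (2.1), (2.2) and (2.5) remain true. Also $S\Gamma\gtrsim1$, so we may assume $N\ge2$.

Put $A=\nabla^2f(x_1)$, $\theta=\rho S\sqrt\Gamma$ and $\chi_k=\theta s_k\|p_k\|^2$. Then
$$\|H_k-A\|\le\theta,\qquad\sum_k\chi_k\le c_0.$$
Let $\Pi$ be the orthogonal projector onto the negative spectral subspace of $A$, so that $|A|=A-2A\Pi$. Define
$$E_k=-s_kp_k^TA\Pi p_k\ge0,\qquad W_k=\sum_{j\le k}E_j.$$

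We first bound $J_k$ in terms of $W_k$. For small $c_0$,
$$s_kp_k^T|A|p_k=r_k-m_k+2E_k+O(\chi_k)\gtrsim1,\qquad s_k\|H_kp_k\|^2=s_k\|Ap_k\|^2+O(\chi_k).$$
So the quotient $\tilde a_k=\|Ap_k\|^2/p_k^T|A|p_k\in[0,1]$ satisfies $a_k=\tilde a_k+O(E_k+\chi_k)$. The argument for (2.6), applied to $|A|$, gives $|\tilde a_{k+1}-\tilde a_k|\lesssim J_{k+1}^{-1/2}$.

By (2.3), motion (ii) from $p_k$ to $p_{k+1}$ leaves $Q_{H_k}$ unchanged. Since $\|g_{k+1}\|\|p_{k+1}\|\ge r_{k+1}\gtrsim1$, replacing $H_k$ by $H_{k+1}$ in $Q(g_{k+1},p_{k+1})$ changes it by
$$O(\theta\|g_{k+1}\|^2\|p_{k+1}\|^2)=O(\chi_{k+1}J_{k+1}).$$
Thus $\Psi_{k+1}-\Psi_k=h(m_k)(a_{k+1}-a_k)+O(\chi_{k+1}J_{k+1})$, and
$$|\Psi_{k+1}-\Psi_k|\lesssim J_{k+1}^{-1/2}+E_k+E_{k+1}+\chi_k+\chi_{k+1}(1+J_{k+1}).$$
Given $k$, let $J_i$ be the largest of $J_1,\dots,J_k$, and let $j\le i$ be the last index with $J_j\le N^{2/3}$. Summing from $j$ to $i$ and using (2.5), we get $J_i\lesssim N^{2/3}+W_k+c_0J_i$. For small $c_0$, it follows that
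$$J_k\lesssim N^{2/3}+W_k.\tag{4.2}$$

Next we bound $W_k$. Let $\zeta(g,p)=-g^T\Pi p$. Then $\zeta(g_1,p_0)=0$ and
$$\zeta(g_j,p_j)-\zeta(g_j,p_{j-1})=\gamma_j\|\Pi g_j\|^2\ge0,\qquad\zeta(g_{j+1},p_j)-\zeta(g_j,p_j)\ge E_j-\chi_j.$$
Consequently,
$$\|\Pi p_j\|^2-\|\Pi p_{j-1}\|^2=\gamma_j\bigl(\zeta(g_j,p_{j-1})+\zeta(g_j,p_j)\bigr)\ge2\gamma_j(W_{j-1}-c_0).$$
Sum over $j\le N$ and use $\|\Pi p_N\|^2\le\Gamma$. With $G_k=1-\Gamma_k/\Gamma$, this gives
$$W_kG_k\le1.\tag{4.3}$$

Finally we select a good index. We may assume $S\Gamma\le N^2$, for otherwise the lemma holds. Some $j$ has $\gamma_j\ge\Gamma/N$, and so $\|g_j\|\lesssim\sqrt{N/\Gamma}$. Then $\|g_N\|\le\|g_j\|+S\sqrt\Gamma\lesssim N^2/\sqrt\Gamma$, which gives $G_{N-1}=\gamma_N/\Gamma\gtrsim N^{-4}$. Therefore
$$\sum_{k=1}^{N-1}\Bigl(\frac{s_k}S+\frac{\gamma_k}\Gamma+\frac{\log(G_{k-1}/G_k)}{\log N}\Bigr)\lesssim1.$$
For some $k<N$, all three terms are $O(1/N)$. For this $k$, (4.3) yields
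$$\gamma_kW_k\le\Gamma\,(G_{k-1}/G_k-1)\lesssim\Gamma N^{-1}\log N.$$
By (2.1) and (4.2),
$$1\lesssim s_k\gamma_kJ_k\lesssim S\Gamma\,(N^{2/3}+\log N)/N^2\lesssim S\Gamma N^{-4/3}.\qquad\square$$

For nonconvex functions we test the gradient at an average of the iterates, an idea used for restarted momentum methods by Li and Lin [11].

**Theorem 4.3** *Suppose that Assumption 4.1 holds with $\rho>0$, and let $0<\varepsilon\le L^2/\rho$. Consider the method (0.2), (0.3), (0.6) with $\sigma<1/3$, restarted every $N=\lceil(L^2/(\rho\varepsilon))^{3/8}\rceil$ iterations. In each cycle, at the first index $k$ with $\Gamma_k\ge4/\varepsilon^2$, if there is one, evaluate the gradient at $\hat x=\Gamma_k^{-1}\sum_{j\le k}\gamma_jx_j$. Then a point with $\|g\|\le\varepsilon$ is found within*
$$O\bigl(N+\Delta L^{3/4}\rho^{1/8}\varepsilon^{-15/8}\bigr)$$
*iterations, where $\Delta$ is the initial value of $f-\inf f$ and the constant depends only on $\sigma$ and $\delta$.*

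**Proof** Suppose that the index $k$ exists in a given cycle. By (4.1), the set $\{x_1,\dots,x_k\}$ has diameter at most $2S/\varepsilon$. Expand each $g_j$ about $\hat x$ and average with weights $\gamma_j/\Gamma_k$. The linear terms cancel, so
$$\|g(\hat x)\|\le\frac{\|p_k\|}{\Gamma_k}+\frac\rho2\Bigl(\frac{2S}\varepsilon\Bigr)^2\le\frac\varepsilon2+\frac{2\rho S^2}{\varepsilon^2}.$$
Hence either $\|g(\hat x)\|\le\varepsilon$ or $S\gtrsim\varepsilon^{3/2}/\sqrt\rho$.

If there is no such index, then $\Gamma<4/\varepsilon^2$. Since $N^{4/3}\ge L/\sqrt{\rho\varepsilon}$, either alternative of Lemma 4.2 gives the same lower bound on $S$. By (4.1), the number of unsuccessful cycles is $O(\Delta\sqrt\rho\,\varepsilon^{-3/2})$. □

**Theorem 4.4** *Suppose that Assumption 4.1 holds and that $f$ is $\mu$-strongly convex. Put $\kappa=L/\mu$. Consider the method (0.2), (0.3), (0.6) with $\sigma<1/3$, restarted every $N=\lceil\kappa^{3/4}\rceil$ iterations. With $\Delta$ as above and $0<\varepsilon<\Delta$, an iterate with $f-f(x^*)\le\varepsilon$ is reached within*
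$$O\Bigl(\kappa^{3/4}\Bigl(1+\log\frac\Delta\varepsilon+\frac{\rho^2\Delta}{\mu^3}\Bigr)\Bigr)$$
*iterations, where the constant depends only on $\sigma$ and $\delta$.*

**Proof** In a given cycle, let $F=f_{N+1}-f(x^*)$. Convexity, summation by parts and (4.1) give
$$\Gamma F\le\sum_{k\le N}\gamma_kg_k^T(x_k-x^*)=\sum_{k\le N}s_k\|p_k\|^2-p_N^T(x_{N+1}-x^*)\le S\Gamma+\sqrt{2\Gamma F/\mu}.$$
Thus $F\le2S+2/(\mu\Gamma)$.

If $\rho^2S\le\mu^3$, either alternative of Lemma 4.2 gives $1/(\mu\Gamma)\lesssim S$. Then $F\lesssim f_1-f_{N+1}$, so the cycle reduces the error by a fixed factor. By (4.1), only $O(\rho^2\Delta/\mu^3)$ cycles can have $\rho^2S>\mu^3$. □

## 5. Some remarks

The exceptional value has a geometric meaning. For $\lambda=-1$, relation (1.2) reads $r_{k+1}+m_k=1$. So $p_{k+1}$ is the mirror image of $p_k$ in the hyperplane $\{p:g_{k+1}^Tp=-1/2\}$, and this reflection preserves $Q_A$. Every other member performs the reflection only after an exact line search. The quantity $Q_A$ is a discrete relative of Joachimsthal's integral for geodesics on an ellipsoid, and its growth in Section 3 resembles Fermi acceleration at a moving wall.

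Relation (0.8) describes what the strong Wolfe conditions alone guarantee for the unrestarted methods, in dimension growing with $N$. A particular line search may do better. For example, quadratic interpolation is exact on quadratics, and (2.7) shows that every member regains the optimal order $N^{-2}$ when $\sigma=O(1/N)$.

We have not shown that the exponents in Theorems 4.3 and 4.4 are sharp, and their restart periods depend on constants of the problem. Whether the worst-case advantage of (0.6) over FR and DY is visible with practical line searches remains to be tested numerically.
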